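# When Do a Trial and a Proxy Bound the Probabilities of Benefit and Harm as if a Categorical Confounder Were Measured?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an observational study records one nondifferential proxy, with unknown error rates, of a confounder with a known number $k$ of levels. Suppose also that a trial in the same population reports only the outcome distribution of each arm. We ask when the two studies determine the bounds of the probabilities of benefit and harm that measuring the confounder would give. We work with exact and positive probabilities. For binary variables, we recover the whole model from a quadratic equation, under three testable conditions. For $k\ge3$, $n$ arms and $m$ outcome levels, we prove that the answer is positive for almost every model if and only if the proxy has at least $k$ levels and $n(\min\{m,k\}-1)>k(k-1)$. For a proxy with at least $k$ levels, we also find the exact condition when a two-arm trial reports its results by subgroups of the proxy.

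## 1. Introduction

We study the causal graph with edges $X\to Y$, $U\to X$, $U\to Y$ and $U\to V$. Here $X$ is an exposure, $Y$ is an outcome, $U$ is an unmeasured confounder and $V$ is a measured proxy of $U$. The proxy is nondifferential, i.e. independent of $(X,Y)$ given $U$. Fix two exposure levels $x\neq x'$ and a desired outcome $y$, and write $y'$ for any other outcome. As usual, $y_x$ is the event that the outcome would be $y$ under exposure $x$. The quantities of interest are

$$p(\text{benefit})=p(y_x,y'_{x'})\qquad\text{and}\qquad p(\text{harm})=p(y'_x,y_{x'}).$$

A trial gives $p(y_x)$ and $p(y_{x'})$, and hence the difference $p(\text{benefit})-p(\text{harm})=p(y_x)-p(y_{x'})$. Thus, it suffices to discuss $p(\text{benefit})$.

For binary $X$ and $Y$, Tian and Pearl [1] combine a trial with an observational study of the same population to obtain

$$\max\left\{\begin{matrix}0\\ p(y_x)-p(y_{x'})\\ p(y)-p(y_{x'})\\ p(y_x)-p(y)\end{matrix}\right\}\le p(\text{benefit})\le\min\left\{\begin{matrix}p(y_x)\\ p(y'_{x'})\\ p(x,y)+p(x',y')\\ p(y_x)-p(y_{x'})+p(x,y')+p(x',y)\end{matrix}\right\}.\tag{1}$$

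If $U$ were measured, we would instead have $L\le p(\text{benefit})\le H$ [2, Theorem 5], where

$$\begin{aligned}L&=\sum_up(u)\max\{0,\,p(y|x,u)-p(y|x',u)\},\\ H&=\sum_up(u)\min\{p(y|x,u),\,p(y'|x',u)\}.\end{aligned}\tag{2}$$

We call these the *oracle bounds*. They cannot be improved, because the counterfactual outcomes may be coupled arbitrarily within each level of $U$.

Peña [3] uses a binary proxy of a binary confounder as a substitute for the trial. The proxy bounds $p(y_x)$ and $p(y_{x'})$, and these bounds are inserted in Equation 1. On this view, the proxy has nothing to add once a trial is available, all the more so if the trial did not record it. We ask whether this is true, and find that it is not. The trial measures how much confounding the observational study suffers from, and this can calibrate the proxy completely.

A *model* consists of strictly positive distributions $p(u)$, $p(x|u)$, $p(y|x,u)$ and $p(v|u)$. The numbers of levels of all the variables are known. The *data* of a model are $p(x,y,v)$ and the trial results

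$$p(y_x)=\sum_up(u)\,p(y|x,u)$$

for all exposure and outcome levels. Two models with the same data are *twins*. The values of $p(\text{benefit})$ compatible with the data form the union of the intervals $[L,H]$ over all twins. The *sharp bounds* are the infimum and supremum of this set.

Section 2 solves the binary case in closed form and gives an example. Section 3 treats any numbers of levels, and contains our main results. Section 4 compares them with earlier work, and Appendix A proves them. What sets our results apart is that they need neither a second proxy, nor known error rates, nor (except in Section 3.1) any covariate in the trial.

## 2. Oracle Bounds of $p(\text{benefit})$ and $p(\text{harm})$ for Binary Variables

Let all four variables be binary, and assume that

$$p(x|v)\ne p(x|v'),\qquad p(y|x,v)\ne p(y|x,v'),\qquad p(y|x',v)\ne p(y|x',v').\tag{3}$$

The distributions $p(X,Y|v)$ and $p(X,Y|v')$ are distinct mixtures of $p(X,Y|u)$ and $p(X,Y|u')$. So the four distributions lie on one line, along which the probability of $x$ is an affine coordinate. Consequently, there are constants $\alpha,\beta,\alpha',\beta'$ such that

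$$p(y|x,z)=\alpha+\frac{\beta}{p(x|z)},\qquad p(y|x',z)=\alpha'+\frac{\beta'}{p(x'|z)}\tag{4}$$

for all $z\in\{v,v',u,u'\}$. The cases $z=v,v'$ determine the constants from the observational study, and Equation 3 gives $\beta,\beta'\neq0$.

Let $e$ be the random variable $p(x|U)$. Averaging Equation 4 over $U$ shows that the trial reveals two of its moments:

$$\mu:=E\Big[\frac1e\Big]=\frac{p(y_x)-\alpha}{\beta},\qquad \mu':=E\Big[\frac1{1-e}\Big]=\frac{p(y_{x'})-\alpha'}{\beta'}.$$

Let $\sigma$ and $\rho$ be the sum and the product of the two values of $e$, so that $e^2-\sigma e+\rho=0$. Dividing this identity by $e$ or by $1-e$, and taking expectations, gives

$$p(x)-\sigma+\rho\mu=0,\qquad \sigma-1-p(x)+(1-\sigma+\rho)\mu'=0.$$

Therefore,

$$\rho=\frac{p(x')\mu'-1}{\mu\mu'-\mu-\mu'},\qquad\sigma=p(x)+\rho\mu.\tag{5}$$

The denominator equals $E[(1-e)/e]\,E[e/(1-e)]-1$. It is positive by Jensen's inequality, because Equation 3 prevents $e$ from being constant.

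Thus, $p(x|u)$ and $p(x|u')$ are the roots of $t^2-\sigma t+\rho$. Equation 4 then gives the outcome probabilities. Finally, $p(u|v)$ is the solution of

$$p(x|v)=p(u|v)\,p(x|u)+(1-p(u|v))\,p(x|u'),$$

and similarly for $v'$. This gives $p(u,v)$. Every step applies equally to every twin, so we have proved the following.

**Theorem 1.** *If all the variables are binary and Equation 3 holds, then the data determine the model up to swapping $u$ and $u'$. Hence, the sharp bounds of $p(\text{benefit})$ are the oracle bounds.*

In particular, the sensitivity parameters of [3], which are the extrema over $u$ of $p(y|x,u)$ and $p(y|x',u)$, are identified. So are the error rates of the proxy.

It is easy to say when the gain is strict. Let

$$\tau(u)=p(y|x,u)-p(y|x',u),\qquad \kappa(u)=p(y|x,u)-p(y'|x',u).$$

The rows of the lower bound in Equation 1 are $E[w\tau]$ for $w=0,1,e,1-e$, whereas $L=E[\max\{0,\tau\}]$. The rows of the upper bound are $p(y_x)-E[w\kappa]$ for the same four weights, whereas $H=p(y_x)-E[\max\{0,\kappa\}]$. So the lower bound improves exactly when $\tau(u)\tau(u')<0$, and the upper bound exactly when $\kappa(u)\kappa(u')<0$. If the parameters of the model are drawn independently and uniformly, the four signs are independent and fair. At least one bound then improves with probability $3/4$.

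### 2.1. Example

An epidemiologist finds in a registry that $p(v)=0.5$ and that

| $z$ | $p(x\mid z)$ | $p(x,y\mid z)$ | $p(x',y\mid z)$ |
|---|---|---|---|
| $v$ | 0.54 | 0.402 | 0.164 |
| $v'$ | 0.46 | 0.218 | 0.276 |

She also reads in a trial report that $p(y_x)=0.55$ and $p(y_{x'})=0.40$.

She computes $(\alpha,\beta,\alpha',\beta')=(2.3,-0.84,1.4,-0.48)$ and $\mu=\mu'=25/12$. Equation 5 gives $\rho=0.24$ and $\sigma=1$, so the roots are $0.6$ and $0.4$. The population thus consists of two groups of equal size, with $p(v|u)=0.7$ and $p(v|u')=0.3$. Treatment raises survival from $0.2$ to $0.9$ in the first group, and lowers it from $0.6$ to $0.2$ in the second.

| Method | Data used | Bounds of $p(\text{benefit})$ |
|---|---|---|
| Peña [3] | registry with $V$ | $[0.096,\,0.590]$ |
| Equation 1 | registry and trial | $[0.150,\,0.550]$ |
| Mueller et al. [2, Theorem 4] | registry and trial, both with $V$ | $[0.192,\,0.541]$ |
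| Theorem 1 | registry with $V$, trial without $V$ | $[0.350,\,0.500]$ |

Equation 1 leaves open that nobody is harmed. Theorem 1 shows that $p(\text{harm})\in[0.20,0.35]$. Note that the second and third rows do not assume that $U$ is binary.

## 3. Oracle Bounds Beyond Binary Variables

Let $U$, $X$, $Y$ and $V$ have $k$, $n$, $m$ and $d$ levels respectively, all at least two. The trial has one arm per exposure level. The models form an open subset of a Euclidean space, and "almost every" refers to Lebesgue measure on it. We consider two properties:

**(I)** Almost every model is determined by its data, up to relabeling the levels of $U$.

**(O)** For almost every model, the sharp bounds of $p(\text{benefit})$ are its oracle bounds.

Clearly, (I) implies (O). Even when $d\ge k$, the observational study leaves $k(k-1)$ parameters free, and each arm supplies at most $\min\{m,k\}-1$ equations for them. The next theorem shows that one spare equation is enough. It also shows that the spare equation is needed, unless $U$ is binary.

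**Theorem 2.** *Properties (I) and (O) are equivalent. They always hold if $k=2$. If $k\ge3$, they hold if and only if*

$$d\ge k\qquad\text{and}\qquad n\,(\min\{m,k\}-1)>k(k-1).\tag{6}$$

*When they fail, the sharp lower bound is strictly smaller than $L$ on a nonempty open set of models.*

For instance, let $k\geq3$ and $d\ge k$. An outcome with at least $k$ levels requires exactly $k+1$ arms. A binary outcome requires exactly $k(k-1)+1$ arms.

### 3.1. Two-Arm Trials With Subgroup Results

Most trials have two arms, but many report subgroup results. Suppose that the levels of $V$ are partitioned into $s\ge1$ nonempty groups. Suppose that the data include $p(y_x,V\in G)$ for every arm, outcome level and group $G$. Properties (I) and (O) now refer to these data.

**Theorem 3.** *Let $n=2$ and $d\ge k$. Properties (I) and (O) are equivalent, and they hold if and only if*

$$k\le\min\{\,2s,\ 2m-1,\ \max\{m,s\}\,\}.\tag{7}$$

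*When they fail, the sharp lower bound is strictly smaller than $L$ on a nonempty open set of models.*

So, if the outcome has at least $k$ levels, $\lceil k/2\rceil$ subgroups suffice. With a binary outcome, no subgroup analysis reaches beyond $k=3$. Counting equations is misleading here. For $k=5$ and $m=s=4$, the trial reports 24 numbers for 20 free parameters, and yet Equation 7 fails.

### 3.2. Example

We illustrate why the inequality in Equation 6 is strict. Let $k=n=m=d=3$, so that there are six equations for six free parameters. Let $U$ be uniform in both of the following models.

| | Model 1 | Model 2 |
|---|---|---|
| $p(x\mid u)$ for $x=u$ and for $x\ne u$ | $0.5,\ 0.25$ | $0.2,\ 0.4$ |
| $p(v\mid u)$ for $v=u$ and for $v\neq u$ | $0.4,\ 0.3$ | $0.25,\ 0.375$ |
| $p(y\mid X=1,u)$ for $u=1,2,3$ | $0.7,\ 0.4,\ 0.4$ | $0.25,\ 0.625,\ 0.625$ |
| $p(y\mid x,u)$ for $x=2,3$ | $0.4$ | $0.4$ |

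The two undesired outcomes share the remaining probability equally. Each group prefers one treatment in Model 1, and avoids one treatment in Model 2. The models are twins. However, when treatment 1 is compared with treatment 2, the oracle lower bound of $p(\text{harm})$ is $0$ in Model 1 and $0.05$ in Model 2. Appendix A.6 extends this construction to an open set of models, in every case of equality with $k\ge3$.

## 4. Discussion

We have determined when a trial turns a single proxy into a full replacement for a categorical confounder. The binary setting of [3] turns out to be exceptional. Among trials without subgroups, it is only for a binary confounder that the number of equations may equal the number of free parameters.

To our knowledge, the closest result is due to Shingaki and Kuroki [4]. They identify $p(\text{benefit})$ from one proxy with at least four levels, together with the causal risks within the levels of that proxy. Their latent variable is the response type, so the outcome is a deterministic function of $X$ and $U$. That model lies on the boundary of ours, which explains why it escapes Theorem 3. We leave the outcome mechanism unrestricted, and Theorems 1 and 2 use only marginal trial results. In exchange, we obtain the oracle bounds rather than a single value. Stratified versions of Equation 1 appear in [2, 5]. They need causal risks within the strata, and do not exploit the proxy structure.

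Other works recover effects under latent confounding from two proxies [6, 7], from a proxy with a known error mechanism [6, 8], or from several proxies or treatments through mixture learning [9]. Lan et al. [10] learn latent classes from covariates and then unmix randomized effects. In our setting, the observational study alone cannot identify the classes, and the trial is what resolves them. Ghassami et al. [11] bound average effects from one proxy under bridge function assumptions.

Several of our tools are borrowed. The $k(k-1)$ free parameters are the familiar ambiguity of mixtures with an exclusion restriction [12]. Section 2 is a two-point moment problem of the kind solved by Gaussian quadrature. Studying almost every model by algebraic means follows [13], and Lemma 1 is a variant of Tarsi's star decompositions [14].

Our results have limits. They assume that $k$ is known and that both studies concern the same population. They say nothing about sampling error, which Equation 5 will amplify when the associations in Equation 3 are weak. Theorems 2 and 3 allow a null set of exceptional models. It would be worth studying estimation, as well as trials that have both several arms and subgroups.

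## Appendix A. Proofs of Theorems 2 and 3

Sections A.1 and A.2 develop the tools. Sections A.3 and A.4 prove that the conditions in the theorems imply (I). Sections A.5 and A.6 prove that otherwise (O) fails on an open set. Throughout, $c=\min\{m,k\}-1$.

### A.1. The Twins of a Model

Let $p$, $e_x$ and $r_{xy}$ be the vectors in $\mathbb R^k$ with entries $p(u)$, $p(x|u)$ and $p(y|x,u)$. Products and quotients of vectors are entrywise. We write $\delta_u$ for a unit vector and $\mathbf 1$ for the vector of ones. Each subgroup $G$ has a vector $f$ with entries $p(V\in G|u)$. Without subgroups, $f=\mathbf 1$.

Let $Q$ be the matrix with rows $(pe_xr_{xy})^T$, and let $W$ be the $k\times d$ matrix with entries $p(v|u)$. A model is a pair $\theta=(Q,W)$. Its data $\Phi(\theta)$ consist of $QW$ and the numbers $\sum_up(u)r_{xy}(u)f(u)$. The map $\Phi$ is polynomial in $(p,e,r,W)$.

Call a $k\times k$ matrix $S$ *admissible* if it is invertible, $S\mathbf 1=\mathbf 1$, and the vectors

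$$\tilde p=S^Tp,\qquad\tilde e_x=S^T(pe_x)/\tilde p$$

are positive. Let $\theta^S=(QS,S^{-1}W)$. This has the same observational distribution as $\theta$, and it is a model if its entries are positive.

Conversely, suppose that $Q$ and $W$ have rank $k$. Then every twin $(Q',W')$ equals $\theta^S$ for a unique admissible $S$. Indeed, $QW=Q'W'$ has rank $k$, so $Q$ and $Q'$ have the same column space. Hence $Q'=QS$ and $W'=S^{-1}W$, and $W'\mathbf 1=\mathbf 1$ gives $S\mathbf 1=\mathbf 1$. Permutation matrices correspond to relabelings of $U$.

Let $K_x=S\operatorname{diag}(\tilde e_x)S^{-1}$. By substitution, the trial results of $\theta^S$ exceed those of $\theta$ by

$$(pe_xr_{xy})^T\big(K_x^{-1}f-f/e_x\big).\tag{8}$$

For $f=\mathbf 1$, this equals

$$r_{xy}^T\Delta_x(S),\qquad\text{where}\quad\Delta_x(S)=pe_x\big(S(\mathbf 1/\tilde e_x)-\mathbf 1/e_x\big).\tag{9}$$

Note that $\mathbf 1^T\Delta_x(S)=0$. Note also that $\Delta_x(S)$ depends only on $S$, $p$ and $e_x$, and is unchanged by rescaling $e_x$.

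Next, let $S=I+\epsilon A$, where $A\mathbf 1=0$ and $A$ has off-diagonal entries $a_{wu}$. We use a dot for the derivative at $\epsilon=0$. The entry $a_{wu}$ moves a fraction of column $w$ of $Q$ to column $u$. It contributes $a_{wu}p(w)$ to $\dot p(u)$, the opposite amount to $\dot p(w)$, and $a_{wu}(f(w)-f(u))$ to $\dot f(w)$. Moreover,

$$\dot r_{xy}(u)=\sum_{w\ne u}a_{wu}\frac{p(w)e_x(w)}{p(u)e_x(u)}\big(r_{xy}(w)-r_{xy}(u)\big).\tag{10}$$

By the product rule, the derivative of the trial results is the linear map $J$ given by

$$J_{xyf}(a)=\sum_{w\ne u}a_{wu}\,p(w)f(u)\,\big(r_{xy}(w)-r_{xy}(u)\big)\frac{e_x(w)-e_x(u)}{e_x(u)},\tag{11}$$

where the sum is over ordered pairs. We record two consequences.

- If $Q$ and $W$ have rank $k$ and $J$ is injective, then $\Phi$ is an immersion at $\theta$. Indeed, the rank condition and $\dot QW+Q\dot W=0$ force $(\dot Q,\dot W)=(QA,-AW)$ with $A\mathbf 1=0$.
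- Since $(\theta^S)^{S'}=\theta^{SS'}$, the derivative of Equation 8 with respect to $S$ is injective at $S_0$ if and only if $J$ is injective at $\theta^{S_0}$.

We also use *relaxed models*. In these, $p$ is a positive distribution and the $e_x$ are arbitrary positive vectors. The entries of $r_{xy}$ and $W$ are real numbers subject only to $\sum_yr_{xy}=\mathbf 1$ and $W\mathbf 1=\mathbf 1$. The number of outcome levels may depend on the arm. We append the row $p^T$ to $Q$. Everything above remains valid, and $\theta^S$ is a relaxed model for every admissible $S$.

### A.2. Star Models

A *star* consists of a center $u\in\{1,\dots,k\}$ and a possibly empty set of leaves $w\ne u$. Its edges are the pairs $\{u,w\}$.

**Lemma 1.** *If $1\le c\le k-1$ and $nc\ge k(k-1)$, there are $n$ stars with at most $c$ leaves each, such that every vertex is a center and every pair is an edge of exactly two stars. If $k\ge3$, we can also require a triangle in which, for each side, the two stars containing that side have different centers.*

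*Proof.* Write $n=qk+b$ with $0\le b<k$. Then $q\ge1$. Give $q+1$ stars to each of $b$ *rich* vertices, and $q$ stars to each other vertex. Give every vertex a list of the other $k-1$ vertices. If $cq\ge k-1$, distribute each list among the stars of its owner, and we are done.

Otherwise, let $g=k-1-cq>0$. The hypothesis reads $bc\ge kg$, so $b>g$. Let each non-rich vertex in turn pick the next $g$ rich vertices in cyclic order. Each rich vertex is picked at most $\lceil(k-b)g/b\rceil\le c-g$ times. Whenever $w$ picks $u$, remove $u$ from the list of $w$ and add a second copy of $w$ to the list of $u$.

The non-rich lists now have length $cq$, and the rich lists have length at most $c(q+1)$. Sort each list and deal it cyclically to the stars of its owner. Two copies of a vertex go to different stars, because $q+1\ge2$.

Any three rich vertices, or any three non-rich vertices, form the required triangle. If neither exist, then $b=2$, $g=1$ and $k\le4$. Then $bc\ge kg$ and $cq=k-2$ force $(k,c,n)=(4,2,6)$. In that case, center one star at each of $1,2,3$, with the other two as leaves. Center three stars at $4$, with leaves $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$. ∎

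Let $d\ge k$, and assign one star to each arm $x$, with center $u_x$. Choose distinct numbers $t_x>0$ and a small $\varepsilon>0$. The *star model* is defined as follows.

- The vector $p$ is uniform.
- We set $e_x=\lambda_x(\mathbf 1+t_x\delta_{u_x})$. Here $\lambda_x$ is inversely proportional to $t_x$ times the number of stars centered at $u_x$. This makes $\sum_xe_x$ constant, and we normalize it to $\mathbf 1$.
- Each leaf $w$ of arm $x$ receives its own outcome level $y$, with $r_{xy}=\mathbf 1/m+\varepsilon\delta_w$. One further level absorbs these perturbations, and any other level has $r_{xy}=\mathbf 1/m$.
- We set $W=(1-\varepsilon)\mathbf 1\mathbf 1^T/d+\varepsilon[I\ \ 0]$.

The matrix $W$ has rank $k$. So does $Q$, because every vertex is a center and hence the $e_x$ span $\mathbb R^k$.

Take $f=\mathbf 1$. For a leaf $w$ of an arm $x$ with center $u$, only two terms of Equation 11 survive. The corresponding equation in $J(a)=0$ is

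$$a_{wu}+(1+t_x)\,a_{uw}=0.\tag{12}$$

Each pair $\{u,w\}$ receives two such equations. If the two centers agree, the equations are independent because the $t_x$ are distinct. If the centers differ, they are independent because $(1+t_x)(1+t_{x'})\ne1$. Hence, $J$ is injective and $\Phi$ is an immersion at the star model.

### A.3. Sufficiency in Theorem 3

Almost every model has $Q$ and $W$ of rank $k$, since $2m>k$ and $d\ge k$. It also has distinct entries in $e_x$. Let $\theta^S$ be a twin, and put $D=\operatorname{diag}(e_x)$ and $K=K_x$. Then $K_{x'}=I-K$.

Let $F$ have the subgroup vectors as columns. Let $Q_x$ and $Q_{x'}$ be the two blocks of rows of $Q$. By Equation 8,

$$Q_x(K^{-1}-D^{-1})F=0,\qquad Q_{x'}\big((I-K)^{-1}-(I-D)^{-1}\big)F=0.$$

Equation 7 leaves two cases.

*Case $m\ge k$ and $2s\ge k$.* Almost everywhere, $Q_x$ and $Q_{x'}$ have rank $k$. Then $K-D$ annihilates the columns of $D^{-1}F$ and of $(I-D)^{-1}F$. These columns span $\mathbb R^k$ almost everywhere. Since this is the nonvanishing of a polynomial, one real $F$ with $F\mathbf 1=\mathbf 1$ suffices to verify it. Put $o=e_x/e_{x'}$, and let the columns of $F$ span $\mathbf 1,o^2,\dots,o^{2s-2}$. After multiplication by $D$, the columns in question span $\mathbf 1,o,\dots,o^{2s-1}$. This is $\mathbb R^k$ by the Vandermonde determinant.

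*Case $s\ge k$ and $2m-1\ge k$.* Almost everywhere, $F$ has rank $k$. Then

$$Q_xD^{-1}(K-D)=0,\qquad Q_{x'}(I-D)^{-1}(K-D)=0.$$

The rows multiplying $K-D$ are the vectors $pr_{xy}$ and $pr_{x'y}$. They span $p$ and $2(m-1)$ freely varying vectors, and so they span $\mathbb R^k$ almost everywhere.

In both cases $K=D$. The columns of $S$ are then eigenvectors of $D$, so each has one nonzero entry. As $S$ is invertible and $S\mathbf 1=\mathbf 1$, it is a permutation matrix. This proves (I). Taking $s=1$ also proves Theorem 2 for $k=n=2$.

### A.4. Sufficiency in Theorem 2

It remains to treat $d\ge k$ and $nc>k(k-1)$. Note that then $n\ge k+1$. We use the following standard fact.

**Lemma 2.** *Let $\Phi$ be a polynomial map on a connected open semialgebraic set in $\mathbb R^N$. If $\Phi$ is an immersion at some point, then almost every point lies in a finite fiber.*

*Proof.* We use the basic properties of semialgebraic sets [15, Chapter 2]. The set $\Sigma$ where $\Phi$ is not an immersion has dimension less than $N$, and hence so does $\Phi(\Sigma)$. An immersion maps an open set onto a set of dimension $N$. So the semialgebraic set $\Phi^{-1}(\Phi(\Sigma))$ has empty interior, and is therefore null. The fiber through any other point is discrete and semialgebraic, hence finite. ∎

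Call an admissible $S$ a *solution* if $r_{xy}^T\Delta_x(S)=0$ for all $x$ and $y$. We first show that, for almost every relaxed model, all solutions are permutation matrices.

*Step 1: almost everywhere, every solution has $\Delta_x(S)=0$ for all $x$.* Fix an arm $x_0$, and merge its outcome levels $1$ and $m$. A relaxed model then consists of a merged relaxed model and a free vector $r_{x_01}\in\mathbb R^k$.

The stars of Lemma 1 have $k(k-1)<nc$ leaves in total, so one of them has at most $c-1\le m-2$ leaves. Assign that star to $x_0$. The construction in Section A.2, with $m-1$ levels in this arm, gives a merged model at which $\Phi$ is an immersion. By Lemma 2, almost every merged model has finitely many solutions.

A solution for the unmerged model is one of these, and it also satisfies $r_{x_01}^T\Delta_{x_0}(S)=0$. If $\Delta_{x_0}(S)\ne0$, this confines $r_{x_01}$ to a hyperplane. The claim follows from Fubini's theorem, applied for each $x_0$.

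*Step 2: almost everywhere, only permutation matrices have $\Delta_x(S)=0$ for all $x$.* Delete one arm $x_0$, and give $k$ outcome levels to each of the remaining $n-1\ge k$ arms. Section A.2 and Lemma 2 apply to these relaxed models. Any admissible $S$ with $\Delta_x(S)=0$ for all $x\ne x_0$ is a solution for them, whatever $r$ and $W$ are. Hence, for almost every $(p,(e_x)_{x\ne x_0})$, there are finitely many such $S$.

For each of them, $\Delta_{x_0}(S)$ is a rational function of the free vector $e_{x_0}$. Either it vanishes only on a null set, or else

$$\sum_j\frac{S_{wj}}{\tilde e_{x_0}(j)}=\frac1{e_{x_0}(w)}\qquad\text{for all }w$$

holds identically. The $\tilde e_{x_0}(j)$ are linearly independent linear forms in $e_{x_0}$. So the left side has a distinct polar hyperplane for each nonzero $S_{wj}$, whereas the right side has just one. Thus, each row of $S$ has one nonzero entry, and $S$ is a permutation matrix. Fubini's theorem proves the claim.

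*Step 3: return to models.* The exceptional set found above can be taken invariant under rescaling each $e_x$, because the solutions are. Consider the map that takes a model and positive scalars $\lambda_x$ to the relaxed model with vectors $\lambda_xe_x$. It is a submersion wherever the $e_x$ span $\mathbb R^k$, which holds almost everywhere since $n\ge k$. So the exceptional set meets the set of models in a null set.

Finally, $Q$ and $W$ have rank $k$ almost everywhere, and then every twin comes from a solution. This proves (I).

### A.5. Necessity When Twins Form a Continuum

A *shift* is a homeomorphism $h$ between nonempty open sets of models that preserves the data.

**Lemma 3.** *Suppose that, for some shift $h$, model $\theta$, arm $x$ and level $y$, the random variable $p(y|x,U)$ has different distributions under $\theta$ and $h(\theta)$. Then the sharp lower bound is smaller than $L$ on a nonempty open set of models.*

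*Proof.* By relabeling arms and outcomes, we may assume that $x$ and $y$ are those in the definition of $p(\text{benefit})$. The function $z\mapsto E[\max\{0,p(y|x,U)-z\}]$ determines the distribution of $p(y|x,U)$. So it differs between the two models at some $z\in(0,1)$.

Choose a positive distribution $\nu$ with $\nu(y)=z$, and a number $\eta\in(0,1)$. Let $T$ replace $p(\cdot|x',u)$ by $\eta\,p(\cdot|x',u)+(1-\eta)\nu$. This is a homeomorphism onto an open set of models. It maps twins to twins, because the data of $T\theta$ are a function of those of $\theta$.

For small $\eta$, we have $L(Th(\theta))\neq L(T\theta)$. Exchanging the roles of the two models if necessary, we may assume that $L(Th(\theta))<L(T\theta)$. This inequality persists in a neighborhood of $\theta$, and the image of that neighborhood under $T$ is the required set. ∎

Take a model $\theta$ with the following properties, each of which holds almost everywhere:

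- The derivative of $\Phi$ has its maximal rank.
- Every $e_x$ and every $r_{xy}$ has distinct entries.
- If $n(m-1)\ge k-1$, then Equation 10 gives $\dot r\ne0$ whenever $a\ne0$.

The last property holds because, for each $u$, Equation 10 consists of $n(m-1)$ linear forms in $(a_{wu})_{w\neq u}$ with freely varying coefficients.

It suffices to find a vector in the kernel of the derivative of $\Phi$ with $(\dot p,\dot r)\ne0$. Indeed, the constant rank theorem gives local coordinates in which $\Phi$ is a projection. A small translation along the kernel vector is then a shift that changes $p$ or $r$. As each $r_{xy}$ has distinct entries, it changes the distribution of some $p(y|x,U)$, and Lemma 3 applies.

Such a vector exists whenever $J$ is not injective. If $n(m-1)\ge k-1$, any nonzero $a$ with $J(a)=0$ will do. Otherwise, let $a$ be supported on one column $u$. Then $f(u)$ factors out of Equation 11, which leaves at most $n(m-1)<k-1$ independent equations in $k-1$ unknowns. A nonzero solution has $\dot p(w)=-a_{wu}p(w)\ne0$ for some $w\neq u$.

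*Theorem 2 with $nc<k(k-1)$.* Equation 11 is linear in $r_{xy}$ and vanishes when $r_{xy}$ is constant. So each arm contributes at most $c$ to the rank of $J$, and $J$ is not injective.

*Theorem 2 with $d<k$.* Choose $z\ne0$ with $z^TW=0$. Then $z^T\mathbf 1=0$, so $z$ has at least two nonzero entries. The directions $\dot Q=gz^T$, $\dot W=0$ with $g\in\mathbb R^{nm}$ preserve $QW$. The trial imposes at most $n(m-1)$ linear conditions on $g$, so some $g\ne0$ gives a kernel vector.

Suppose that this vector has $\dot p=\dot r=0$. Then $g_{xy}z(u)=p(u)\dot e_x(u)r_{xy}(u)$. Take an arm where $g$ does not vanish. The outcome distributions in that arm are proportional, hence equal, at any two levels $u$ with $z(u)\ne0$. This contradicts the choice of $\theta$.

*Theorem 3 when Equation 7 fails.* Let $B_{wu}=a_{wu}p(w)(e_x(w)-e_x(u))$ for $w\ne u$, and choose the diagonal of $B$ so that $\mathbf 1^TB=0$. This is a bijection between the vectors $a$ and the matrices with zero column sums. Equation 11 becomes

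$$J_{xyf}=r_{xy}^TB(f/e_x),\qquad J_{x'yf}=-r_{x'y}^TB(f/e_{x'}).$$

Take $B=zg^T$ with $z,g\ne0$ and $z\perp\mathbf 1$, chosen as follows.

- If $2s<k$, take $g$ orthogonal to all $f/e_x$ and $f/e_{x'}$.
- If $2m-1<k$, take $z$ orthogonal to all $r_{xy}$ and $r_{x'y}$.
- If $\max\{m,s\}<k$, take $z$ orthogonal to all $r_{xy}$, and $g$ orthogonal to all $f/e_{x'}$.

In each case $J$ is not injective. This completes the proof of Theorem 3. ∎

### A.6. Necessity in the Case of Equality

The remaining case of Theorem 2 is $k\ge3$, $d\ge k$ and $nc=k(k-1)$. Every star in Lemma 1 now has exactly $c$ leaves. Let the triangle be $\{1,2,3\}$.

*A twin of a star model.* We seek an admissible $S_0=\operatorname{diag}(S_3,I)$, with $S_3$ of size $3\times3$, such that the entry $w$ of $\Delta_x(S_0)$ vanishes for every leaf $w$ of every arm $x$. By Equation 9, the star model then keeps its trial results.

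The condition is automatic if $w$ lies outside the triangle. It is also automatic if $u_x$ does, because $e_x$ is then constant on the triangle. This leaves one equation for each of the six ordered pairs (center, leaf) in the triangle. The unknowns are the six off-diagonal entries of $S_3$.

Suppose for a moment that all $t_x=1$, and take

$$S_3=\tfrac35\mathbf 1\mathbf 1^T-\tfrac45I.$$

This matrix is symmetric, is invertible and fixes $\mathbf 1$. It maps $(2,1,1)$ to $(\frac45,\frac85,\frac85)$, and it maps $(\frac54,\frac58,\frac58)$ to $(\frac12,1,1)$. By symmetry among the three centers, it solves all six equations.

These six equations are those of a relaxed model with three confounder levels, three arms $\mathbf 1+\delta_u$, and outcome vectors that span $\mathbb R^3$ in each arm. After applying $S_3$, the arms are proportional to $\mathbf 1-\frac12\delta_u$, and the outcome vectors still span $\mathbb R^3$. So $J$ at the transformed model is described by Equation 12 with $t_x=-\frac12$ and opposite centers. It is injective, since $(\frac12)^2\neq1$. By Section A.1 and the implicit function theorem, a nearby admissible solution exists for all $t_x$ close to $1$.

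Fix distinct such $t_x$, and let $\theta_0$ be the star model. The matrix $S_0$ does not depend on $\varepsilon$. As $\varepsilon\to0$, the outcome and proxy distributions of $\theta_1=\theta_0^{S_0}$ tend to uniform ones. So for small $\varepsilon$, $\theta_1$ is a model, and it is a twin of $\theta_0$.

Consider the arm $x$ with center $1$ and leaf $2$, and the level $y$ of that leaf. Under $\theta_0$, we have $\min_up(y|x,u)=1/m$. Under $\theta_1$,

$$p(y|x,U=2)=\frac1m+\varepsilon\,\frac{p(2)\,e_x(2)\,(S_0)_{22}}{\tilde p(2)\,\tilde e_x(2)}<\frac1m,\tag{13}$$

because $(S_0)_{22}$ is close to $-1/5$.

*From the twin to a shift.* For $\theta$ near $\theta_1$, consider the $nc=k(k-1)$ equations $r_{xy}^T\Delta_x(S)=0$ that belong to the leaf levels. They imply the equations for all the other levels. This is clear if $c=m-1$. If $c=k-1$, then $\mathbf 1$ and the leaf vectors $r_{xy}$ of each arm form a basis of $\mathbb R^k$ at $\theta_0$. They then do so at $\theta_1$ and nearby too.

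The equations hold at $(\theta_1,S_0^{-1})$. Their derivative in $S$ is invertible there, because $\theta_1^{S_0^{-1}}=\theta_0$ and the leaf equations at $\theta_0$ are independent by Section A.2. The implicit function theorem gives a smooth map $h(\theta)=\theta^{S(\theta)}$ near $\theta_1$, with $h(\theta_1)=\theta_0$ and $\Phi\circ h=\Phi$.

The polynomial map $\Phi$ is an immersion at $\theta_0$, and hence on a dense set of models. At any point of this set near $\theta_1$, the identity $\Phi\circ h=\Phi$ forces the derivative of $h$ to be invertible. So $h$ restricts to a shift around that point. If the point is close enough to $\theta_1$, Equation 13 and continuity show that $h$ changes $\min_up(y|x,u)$. Lemma 3 completes the proof of Theorem 2. ∎
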